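# The Price of Constructive Approximation for Sparse Multi-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The o1Neuro model of Chi (2025) boosts depth-$L$ networks of two-input indicator neurons. It approximates every $k$-way interaction once $L\ge 2+\lceil\log_2k\rceil$, but this guarantee gives no bound on the number $M$ of output neurons. We show how small $M$ can be when the interaction is pure, that is, uncorrelated with every function of $k-1$ features. The answer is governed by an explicit exponent $\Lambda\approx k^2/2^{L+2}$. (1) Sharp width of boosting: under every feature distribution, and however the neurons are selected, boosting with learning rate $\gamma$ needs $M\gtrsim e^{\Lambda}/\gamma$. An example attains this bound up to a factor of order $\sqrt\Lambda$. (2) Exponential price of constructiveness: there is a distribution on which $O(\Lambda)$ neurons of the same depth suffice when the output weights are free, and this is optimal up to a factor $\log\Lambda$. For uniform features both widths are $e^{\Theta(\Lambda)}$, so polynomial width requires about twice the depth that universal approximation does.

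## 1 Introduction

A universal approximation theorem says that an accurate network exists. A constructive theorem says that a specified procedure finds one. Chi (2025) proved a theorem of the second kind for o1Neuro, a multi-layer network whose neurons are indicators with at most two inputs and whose output neurons are added by boosting (Friedman, 2001). At depth $L=2+\lceil\log_2k\rceil$, the population error on any sum of $k$-way interactions tends to zero as the width $M$ grows.

That theorem does not say how large $M$ must be. Chi leaves open how much the depth can be reduced, whether the model escapes the curse of dimensionality, and what role the learning rate plays. One may also ask how much width is lost by building the network constructively.

This work answers these questions for pure interactions, with the $k$-way XOR as the main example. Let $k$ be a power of two with $4\le k\le 2^{L-1}$, and put
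$$\Lambda=2^{L-1}I(k/2^L)\ge k^2/2^{L+2},$$
where $I$ is the large-deviation rate of a fair random sign. For fixed accuracy and large $\Lambda$, we prove the following.

- Boosting needs $\gamma M\gtrsim e^\Lambda$ under every feature distribution that keeps the XOR pure. Under one such distribution, $\gamma M\lesssim\sqrt\Lambda\,e^{\Lambda}$ suffices.
- With free output weights, $M\gtrsim\Lambda/\log\Lambda$ is necessary under every such distribution. Under one of them, $M\lesssim\Lambda$ suffices.
- For uniform features, the necessary and sufficient width is $e^{\Theta(\Lambda)}$, both for boosting with fixed $\gamma$ and for free weights.

Two conclusions follow. First, at the depth Chi prescribes, any width bound for that theorem must be exponential in $k$. This remains true even if the target is known to be approximable by $O(k)$ output neurons. Second, sparse networks have two depth thresholds: approximation is possible at depth about $\log_2k$, but boosting reaches polynomial width only at depth about $2\log_2k$.

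Section 1.1 discusses earlier work. Section 2 describes the model and the targets, and Section 3 states the results. The proofs are in the Supplementary Material.

### 1.1 Related Work

#### 1.1.1 Greedy Approximation

Rates for greedy algorithms over general dictionaries were proved by DeVore and Temlyakov (1996), Temlyakov (2000) and Barron et al. (2008). Our Lemma 2 adapts the argument of the first two. Lower bounds such as that of Klusowski and Siegel (2023) concern the rate as $M\to\infty$ for a specially built dictionary. Here the dictionary is fixed by the architecture, and the question is how many steps pass before any appreciable progress. The advantage of large weights over small ones is a classical theme for threshold circuits (Goldmann et al., 1992). Theorem 3 measures it for squared loss and pure interactions.

#### 1.1.2 Boolean Formulas

An output neuron of o1Neuro is a De Morgan formula in half-plane indicators. For formulas with $s$ leaves on binary inputs, Khrapchenko (1971) showed that computing the $k$-way XOR requires $s\ge k^2$. Santhanam (2010) obtained exponentially small correlation with the XOR when $s=O(k)$. Reichardt (2011) implies approximation by polynomials of degree $k$ with error $\exp(-\Omega(k/\sqrt s))$; see also Tal (2014) and Kabanets et al. (2020).

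The closest earlier bound is due to Impagliazzo and Kabanets (2017). Under the uniform distribution, they bound the Fourier mass above level $k$ by $s\,\mathrm{polylog}(s)\exp(-k^2/s^{1+o(1)})$. Combining Reichardt's theorem with the robust polynomials of Sherstov (2013) offers a route to the order $k^2/s$, without its constant. Our Lemma 1 gives the optimal constant and holds under every distribution, including continuous and dependent ones.

The proof of that lemma joins two known ideas. One is weighting by an exponential of the degree, as in the multiplicative adversary method (Magnin and Roland, 2013). The other is that a nontrivial oblique projection has the same norm as its complement (see Szyld, 2006). Our matching example uses the dual polynomial for AND of Bogdanov et al. (2019), read as a secret-sharing scheme as in Bogdanov et al. (2016).

### 1.2 Notation

For random variables, $\langle U,V\rangle=\mathbb E[UV]$ and $\|U\|^2=\mathbb E[U^2]$. We identify a function $f$ with $f(\boldsymbol X)$, where $\boldsymbol X\in[0,1]^p$ is the feature vector. The subvector with indices in $J$ is $\boldsymbol X_J$. A sum of $m$ independent fair signs is denoted by $S_m$. Logarithms are natural unless a base is shown, and $C$ denotes absolute constants.

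## 2 o1Neuro and Pure Interactions

### 2.1 Population o1Neuro Model

A first-layer neuron is a function $\boldsymbol 1\{v^\top x>c\}$ in which $v$ has at most $w$ nonzero entries. A neuron in a later layer is a threshold function of at most two neurons of the layer below. Chi's model has $w=2$; we allow any $w\ge1$. Let $\mathcal G$ be the set of possible neurons in layer $L$, and put $N=2^{L-1}$.

A *formula with $s$ leaves* is built from $s$ occurrences of $\{0,1\}$-valued functions by products $fg$ and complements $1-f$. The threshold functions of two bits are the constants, the possibly complemented bits, and the AND or OR of two possibly complemented bits. This has two consequences.

- Every $f\in\mathcal G$ is a formula with at most $N$ leaves, each depending on at most $w$ features.
- If $r,\ell$ are powers of two with $r\ell^2\le N$, then $\mathcal G$ contains every conjunction of at most $r$ parity conditions, each on $\ell$ first-layer neurons. Indeed, the parity of two bits takes two layers, so $2\log_2\ell+\log_2r\le L-1$ further layers suffice.

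A *network of width $M$* is a function $a_0+\sum_{h=1}^Ma_hf_h$ with $f_h\in\mathcal G$ and arbitrary real $a_h$.

Let $\Pi_f$ be the orthogonal projection onto $\mathrm{span}\{1,f\}$. Given a response $Y$, a learning rate $\gamma\in(0,1]$ and neurons $f_1,\dots,f_M\in\mathcal G$, the *boosted network* $\widetilde m$ is defined by
$$R_0=Y,\qquad R_h=R_{h-1}-\gamma\Pi_{f_h}R_{h-1},\qquad \widetilde m=Y-R_M .$$
With $\rho_h=\|\Pi_{f_h}R_{h-1}\|$, we have
$$\|R_h\|^2=\|R_{h-1}\|^2-\gamma(2-\gamma)\rho_h^2\le\|R_{h-1}\|^2-\gamma\rho_h^2. \tag{1}$$
For $t\in(0,1]$, the boosted network is *$t$-greedy* if $\rho_h^2\ge t\sup_{f\in\mathcal G}\|\Pi_fR_{h-1}\|^2$ for every $h$. The population optimal o1Neuro of Chi (2025, Section 3.1) is $1$-greedy.

### 2.2 Pure Interactions

A function $\psi$ is *pure of order $k$* if $\mathbb E[\psi\mid\boldsymbol X_J]=0$ whenever $|J|<k$. This is the orthogonality used in functional ANOVA with dependent features (Hooker, 2007). Some such requirement is needed for a lower bound, since otherwise a single correlated feature could reveal the target.

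Define
$$I(u)=\sup_{\theta\ge0}\,(\theta u-\log\cosh\theta)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u),\qquad 0\le u\le1,$$
which satisfies $u^2/2\le I(u)\le u^2\log2$. Set
$$d=\lceil k/w\rceil,\qquad \Lambda=N\,I(d/N).$$
We assume $d\le N$ throughout. Otherwise each output neuron reads fewer than $k$ features, and every network is orthogonal to $\psi$.

## 3 Limits of Constructive Approximation

Theorems 1 and 2 determine the width needed by boosting. Theorem 3 treats free output weights, and Theorem 4 treats uniform features. Write $\chi_k(x)=\prod_{j\le k}\mathrm{sgn}(x_j-\frac12)$ for the $k$-way XOR.

**Condition 1.** *The vector $\boldsymbol X$ has a bounded density on $[0,1]^p$, and $Y=\chi_k(\boldsymbol X)$ is pure of order $k$.*

Here purity means that $Y$ is a fair sign independent of any $k-1$ features. Uniform features satisfy Condition 1. The condition also implies the distributional hypothesis of Chi's approximation theorem, with a single component and no noise.

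### 3.1 The Width Required by Boosting

**Theorem 1.** *Let $(\boldsymbol X,Y)$ have any distribution with $\|Y\|<\infty$, and let $\psi$ be pure of order $k$ with $|\psi|\le1$. Then $|\langle\psi,f\rangle|\le e^{-\Lambda}$ for every $f\in\mathcal G$, and every boosted network satisfies*
$$\langle\psi,\widetilde m\rangle^2\le2\gamma Me^{-\Lambda}\|Y\|^2 .$$
*In particular, under Condition 1,* $\;\|Y-\widetilde m\|\ge1-(2\gamma Me^{-\Lambda})^{1/2}$.

The theorem allows noise, lower-order terms and any rule for selecting neurons. A better search for neurons therefore cannot remove the obstruction. For $w=2$ and Chi's depth $L=2+\lceil\log_2k\rceil$, it applies with $\Lambda>k/32$.

The next result shows that $\Lambda$ is the correct exponent. For $\eta\in(0,1)$ and $t\in(0,1]$, put $C_0=4t^{-1}\eta^{-2-4/\sqrt t}$.

**Theorem 2.** *Let $r$ be a power of two dividing $d$, and let $\delta=\mathbb P(S_{N/r}\ge d/r)$. There is a distribution satisfying Condition 1, with $p=k+wN\lceil8r/(\eta\delta)\rceil$, under which every $t$-greedy network with $\gamma M\ge C_0(4/\delta)^r$ has $\|Y-\widetilde m\|^2\le\eta$.*

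To compare the two theorems, we use the binomial tail inequality of Alfers and Dinges, as proved by Serov and Zubkov (2012). For integers $1\le a\le m$ with $m-a$ even, it gives
$$\mathbb P(S_m\ge a)\ge\Phi\big(-\sqrt{2mI(a/m)}\big)\ge\frac{e^{-mI(a/m)}}{C\sqrt{1+mI(a/m)}}, \tag{2}$$
where $\Phi$ is the standard normal distribution function. Take $r=1$ and $N-d$ even. Over all distributions satisfying Condition 1, the least width at which greedy boosting reaches squared error $\eta$ then satisfies
$$\tfrac12(1-\sqrt\eta)^2\,e^{\Lambda}\;\le\;\gamma M\;\le\;CC_0\sqrt{1+\Lambda}\;e^{\Lambda}.$$

The learning rate thus enters both bounds only through $\gamma M$. The bounds also quantify the trade-off between sparsity and depth. Since $\Lambda\approx k^2/(w^22^L)$, doubling the first-layer fan-in is worth two layers of depth, although one extra layer already doubles the number of features that an output neuron reads.

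**Remark 1.** For $r=1$ the example has exponentially many features, but the exponent stays sharp in polynomial dimension. Fix $\eta$ and $t$, let $d$ be a power of two, and let $\Lambda\to\infty$. Choose $r$ with $\log\Lambda\le\Lambda/r<2\log\Lambda$. Since $\Lambda\le d$, both $d/r$ and $N/r$ are eventually even, and (2) gives $1/\delta\le C\sqrt{\log\Lambda}\,e^{\Lambda/r}$. Hence $\gamma M=e^{(1+o(1))\Lambda}$ suffices with $p=O(wN\Lambda^3)$.

### 3.2 The Width Required with Free Output Weights

**Theorem 3.** *(i) Under Condition 1, every network $g$ of width $M$ satisfies*
$$\|Y-g\|^2\ge1-(M+1)^{(M+3)/2}e^{-\Lambda}.$$
*(ii) For each $\eta\in(0,1)$, there are a width $M\le C(1+\Lambda+\log(1/\eta))$, a distribution satisfying Condition 1 with $p\le k+wNM$, and a network $g$ of width $M$ such that $\|Y-g\|^2\le\eta$.*

Theorem 1 applies to the distribution in part (ii). At Chi's depth, this gives a noiseless problem with $O(k^2)$ features on which $O(k)$ output neurons are accurate, while every accurate boosted network has $\Omega(e^{k/32})$ output neurons. Part (i) shows that the width in part (ii) cannot be reduced below order $\Lambda/\log\Lambda$.

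For uniform features, free weights do not avoid exponential width.

**Theorem 4.** *Let $w=2$ and let $\boldsymbol X$ be uniform on $[0,1]^p$.*

*(i) Suppose a square-integrable $\psi$ changes sign under each reflection $x_j\mapsto1-x_j$, $j\le k$. Then every network $g$ of width $M$ satisfies*
$$\|\psi-g\|^2\ge\|\psi\|^2\Big(1-(M+1)\exp(-k^2/2^{L+4})\Big).$$
*(ii) Let $Y=\chi_k$, where $k\le N$ is a power of two. Every $t$-greedy network with $\gamma M\ge C_02^{\max(1,k^2/N)}$ has $\|Y-\widetilde m\|^2\le\eta$.*

Part (i) covers $\chi_k$ and the product $\prod_{j\le k}(x_j-\frac12)$, whose case $k=2$ appears in Chi's simulations. Because the weights are arbitrary, it also bounds the test error of the sample-level o1Neuro, for any sample size and any number of update rounds. Together, the two parts show that polynomial width suffices for the XOR exactly when $L\ge2\log_2k-\log_2\log k-O(1)$.

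**Remark 2.** Three gaps remain: the factor $\sqrt\Lambda$ between Theorems 1 and 2, the factor $\log\Lambda$ in Theorem 3, and the constant in the exponent of Theorem 4. The densities in Theorems 2 and 3 are bounded, but their bounds depend on $k$, $L$, $w$ and $\eta$.

## References

- N. Alon, O. Goldreich and Y. Mansour. Almost k-wise independence versus k-wise independence. *Inform. Process. Lett.* 88, 2003.
- A. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.* 36, 2008.
- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- A. Bogdanov, N. Mande, J. Thaler and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.
- C.-M. Chi. Constructive universal approximation and sure convergence for multi-layer neural networks. arXiv:2507.04779, 2025.
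- R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.* 5, 1996.
- J. Friedman. Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29, 2001.
- M. Goldmann, J. Håstad and A. Razborov. Majority gates vs. general weighted threshold gates. *Comput. Complexity* 2, 1992.
- G. Hooker. Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *J. Comput. Graph. Statist.* 16, 2007.
- R. Impagliazzo and V. Kabanets. Fourier concentration from shrinkage. *Comput. Complexity* 26, 2017.
- V. Kabanets, S. Koroth, Z. Lu, D. Myrisiotis and I. Oliveira. Algorithms and lower bounds for de Morgan formulas of low-communication leaf gates. arXiv:2002.08533, 2020.
- V. Khrapchenko. Complexity of the realization of a linear function in the class of Π-circuits. *Math. Notes* 9, 1971.
- J. Klusowski and J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
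- L. Magnin and J. Roland. Explicit relation between all lower bound techniques for quantum query complexity. *STACS*, 2013.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- B. Reichardt. Reflections for quantum query algorithms. *SODA*, 2011.
- R. Santhanam. Fighting perebor: new and improved algorithms for formula and QBF satisfiability. *FOCS*, 2010.
- A. Serov and A. Zubkov. A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838, 2012.
- A. Sherstov. Making polynomials robust to noise. *Theory Comput.* 9, 2013.
- D. Szyld. The many proofs of an identity on the norm of oblique projections. *Numer. Algorithms* 42, 2006.
- A. Tal. Shrinkage of De Morgan formulae by spectral techniques. *FOCS*, 2014.
- V. Temlyakov. Weak greedy algorithms. *Adv. Comput. Math.* 12, 2000.

# Supplementary Material

Section A proves the theorems and states each lemma where it is first needed. Section B proves the lemmas.

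## A Proofs of Main Results

### A.1 Proof of Theorem 1

Let $V_j$ be the closed span of the square-integrable functions of at most $wj$ features. Thus $V_0$ consists of the constants, and $V_j$ is the whole space once $wj\ge p$. Let $E_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$, with $V_{-1}=\{0\}$.

**Lemma 1.** *Let $\boldsymbol X$ have any distribution, and let $f$ be a formula with at most $s$ leaves, each depending on at most $w$ features. For all $\theta\ge0$,*
$$\sum_je^{2\theta j}\|E_jf\|^2\le(\cosh\theta)^{2s}.$$

Since $w(d-1)<k$, the function $\psi$ is orthogonal to $V_{d-1}$. For $f\in\mathcal G$, Lemma 1 gives
$$|\langle\psi,f\rangle|\le\Big(\sum_{j\ge d}\|E_jf\|^2\Big)^{1/2}\le e^{-\theta d}(\cosh\theta)^N .$$
The infimum of the right side over $\theta$ is $e^{-\Lambda}$.

Let $\pi=\mathbb Ef$. Because $\mathbb E\psi=0$ and $|\psi|\le1$, we also have $|\langle\psi,f\rangle|\le\min(\pi,1-\pi)\le2\pi(1-\pi)$. If $0<\pi<1$, then
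$$\|\Pi_f\psi\|^2=\frac{\langle\psi,f\rangle^2}{\pi(1-\pi)}\le2e^{-\Lambda},$$
and otherwise $\Pi_f\psi=0$. By (1), $\gamma\sum_h\rho_h^2\le\|Y\|^2$. The Cauchy–Schwarz inequality now yields
$$|\langle\psi,\widetilde m\rangle|\le\gamma\sum_{h=1}^M\|\Pi_{f_h}\psi\|\,\rho_h\le(2\gamma Me^{-\Lambda})^{1/2}\|Y\|.$$
Under Condition 1, take $\psi=Y$ and use $\|Y-\widetilde m\|\ge\langle Y,Y-\widetilde m\rangle$. ∎

### A.2 Proof of Theorem 2

We need a convergence bound for boosting and a way to turn random bits into continuous features.

**Lemma 2.** *Let $\mathbb EY=0$ and $\|Y\|=1$. Suppose a network $G=a_0+\sum_ia_ig_i$ satisfies $\|Y-G\|^2\le\eta/4$ and $\sum_i|a_i|\|g_i\|\le V$. Then every $t$-greedy network with $\gamma M\ge C_0V^2$ has $\|Y-\widetilde m\|^2\le\eta$.*

**Lemma 3.** *Let $Y$ be a fair sign, and let $Z_1,\dots,Z_n$ be random bits, any $d-1$ of which are jointly independent of $Y$. For each $\xi>0$ there are a vector $\boldsymbol X\in[0,1]^{k+wn}$ and first-layer neurons $g_1,\dots,g_n$ such that $(\boldsymbol X,Y)$ satisfies Condition 1 and $\mathbb P(g_j(\boldsymbol X)=Z_j\text{ for all }j)\ge1-\xi$.*

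Put $N'=N/r$ and $d'=d/r$. We start from the distributions of Bogdanov et al. (2019). For $z\in\{-1,1\}^{N'}$, write $z_S=\prod_{j\in S}z_j$. Let $H$ be the family of sets $S$ with $|S|\le(N'-d')/2$, so that $|H|=\delta2^{N'}$. Define
$$\mu_y(z)=\frac{1+y\,z_1\cdots z_{N'}}{2^{N'}|H|}\Big(\sum_{S\in H}z_S\Big)^2,\qquad y=\pm1 .$$
The square has mean $|H|$ and degree at most $N'-d'$. Its product with $z_1\cdots z_{N'}$ therefore contains only monomials of degree at least $d'$. Hence $\mu_1$ and $\mu_{-1}$ are probability distributions with the same marginals on any $d'-1$ coordinates. They give the all-ones string probabilities $2\delta$ and $0$, respectively.

Let $Y_1,\dots,Y_r$ be independent fair signs, let $Y=\prod_iY_i$, and set $m=\lceil8r/(\eta\delta)\rceil$. Given these signs, draw independent strings $z^{ij}\sim\mu_{Y_i}$ for $i\le r$ and $j\le m$. This gives $mN$ bits, in $r$ independent groups indexed by $i$. Among any $d-1$ bits, some group $i$ contributes fewer than $d'$. The chosen bits and the other signs are then jointly independent of $Y_i$, so the chosen bits are independent of $Y$.

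Let $F_{ij}$ indicate that $z^{ij}$ is all ones, and put
$$G_i=-1+\frac1{m\delta}\sum_{j=1}^mF_{ij},\qquad G=\prod_{i=1}^rG_i .$$
Then $\mathbb E[G_i\mid Y_i]=Y_i$ and $\mathbb EG_i^2\le1+1/(m\delta)$. By independence of the groups,
$$\|Y-G\|^2=\mathbb EG^2-1\le e^{\eta/8}-1<\eta/4 .$$

Expanding the product writes $G$ as a constant plus a combination $\sum_ia_ig_i$ of conjunctions of at most $N$ bits. Since $\|F_{ij}\|=\sqrt\delta$, independence also gives
$$\sum_i|a_i|\|g_i\|=(1+\delta^{-1/2})^r-1<(4/\delta)^{r/2}.$$
Apply Lemma 3 and replace each bit by its first-layer neuron. The conjunctions become members of $\mathcal G$, and both strict inequalities persist when $\xi$ is small. Lemma 2 with $V=(4/\delta)^{r/2}$ finishes the proof. ∎

### A.3 Proof of Theorem 3

**(i)** We may assume that $g$ is the projection of $Y$ onto $\mathrm{span}\{1,f_1,\dots,f_M\}$. Choose a basis of $J\le M+1$ of these functions. The basis and $Y$ jointly take finitely many values. List these values as the rows of a matrix $(A,y)$, and put their probabilities on the diagonal of a matrix $\Omega$.

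The coefficient vector of $g$ is $a=(A^\top\Omega A)^{-1}A^\top\Omega y$. Let $A^{(h)}$ be $A$ with column $h$ replaced by $y$. Cramer's rule and the Cauchy–Binet formula give Jacobi's representation
$$a_h=\frac{\sum_T\det\Omega_T\,\det A_T\,\det A^{(h)}_T}{\sum_T\det\Omega_T\,(\det A_T)^2},$$
where $T$ ranges over sets of $J$ rows and $\Omega_T$ is the corresponding principal submatrix.

Each $\det A_T$ is an integer, so $|\det A_T|\le(\det A_T)^2$. Hadamard's inequality gives $|\det A_T^{(h)}|\le J^{J/2}$. Thus $|a_h|\le J^{J/2}$, and Theorem 1 yields
$$1-\|Y-g\|^2=\langle Y,g\rangle\le J^{1+J/2}e^{-\Lambda}.$$

**(ii)** The main step is the following construction.

**Lemma 4.** *For each integer $r\ge1$ and each $\eta\in(0,1)$, there are $M\le C(r+\log(1/\eta))$, integers $a_1,\dots,a_M$, a fair sign $Y$ and a random matrix $Z\in\{0,1\}^{M\times r}$ such that any $r-1$ entries of $Z$ are jointly independent of $Y$, and*
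$$\Big\|Y-\sum_{h=1}^Ma_h\prod_{j=1}^rZ_{hj}\Big\|^2\le\eta/2 .$$

Let $d_0\le N$ be the least power of two that is at least $\max(d,\sqrt N)$. Put $r=d_0^2/N$ and $\ell=N/d_0$. These are powers of two with $r\ell=d_0$ and $r\ell^2=N$. Also $r\le4+8\Lambda$, because $\Lambda\ge d^2/(2N)$.

Apply Lemma 4. Replace each entry of $Z$, independently, by $\ell$ bits that are uniform subject to having that entry as their parity. A proper subset of such a group carries no information about $(Y,Z)$. Any $d-1$ of the new bits contain at most $r-1$ complete groups, so they are independent of $Y$.

Each row product is now a conjunction of $r$ parity conditions on $\ell$ bits. After Lemma 3 is applied to the $Md_0$ bits, these conjunctions become members of $\mathcal G$. For small $\xi$, the squared error is at most $\eta$. ∎

### A.4 Proof of Theorem 4

**(i)** Condition on $|X_j-\frac12|$ for $j\le k$ and on $X_j$ for $j>k$. The signs $\sigma_j=\mathrm{sgn}(X_j-\frac12)$, $j\le k$, remain independent and fair, and $\psi=c\,\sigma_1\cdots\sigma_k$ for a constant $c$. It suffices to prove the conditional inequality with $c^2$ in place of $\|\psi\|^2$.

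Each first-layer neuron is now a threshold function of at most two signs. Hence each $f\in\{1,f_1,\dots,f_M\}$ is a formula with at most $s=2^L$ leaves, each depending on at most one sign. Lemma 1 with $w=1$ bounds its Fourier coefficients:
$$\sum_S\widehat f(S)^2e^{2\theta|S|}\le(\cosh\theta)^{2s}\le e^{s\theta^2}.$$

We remove the dependence on the weights by random restriction and integrality, following an idea in Tal (2014). Put each $j\le k$ in a set $J$ independently with probability $\lambda=1-4/(3+e^{2\theta})$. Then $1+3\lambda=(1-\lambda)e^{2\theta}$, and $1-\lambda\le e^{-\theta/2}$ by the AM–GM inequality.

Let $\tau(f)$ be the average of $f\prod_{j\in J}\sigma_j$ over the signs in $J$, with the other signs held fixed. It is an integer multiple of $2^{-|J|}$, and $\mathbb E[\tau(f)^2\mid J]=\sum_{S\supseteq J}\widehat f(S)^2$. Therefore
$$\mathbb P(\tau(f)\ne0)\le\mathbb E\big[4^{|J|}\tau(f)^2\big]=\sum_S\widehat f(S)^2(1-\lambda)^{k-|S|}(1+3\lambda)^{|S|}\le e^{-k\theta/2+s\theta^2}.$$

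Take $\theta=k/(4s)$. With probability at least $1-(M+1)e^{-k^2/(16s)}$, all $M+1$ values $\tau(f)$ vanish. On that event, $g$ is orthogonal to $\psi$ on the subcube with free coordinates $J$, whatever its weights. Its mean squared error on that subcube is then at least $c^2$. Averaging over the subcubes proves the claim.

**(ii)** Let $r=\max(1,k^2/N)$, and split the $k$ signs into $r$ blocks of size $\ell=k/r$. Then $r\ell^2\le N$. Each of the $2^r$ patterns of block parities has an indicator in $\mathcal G$, of norm $2^{-r/2}$. The response $Y$ is a combination of these indicators with coefficients $\pm1$. Apply Lemma 2 with $V=2^{r/2}$. ∎

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

We work in the complex $L_2$ space of $\boldsymbol X$, and $\|\cdot\|$ also denotes the operator norm.

**Projections.** For a bounded idempotent $P\ne0,\mathrm{Id}$, let $c(P)$ be the supremum of $|\langle u,v\rangle|$ over unit vectors $u\in\mathrm{ran}\,P$ and $v\in\ker P$. Then
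$$\|P\|^{-2}=\inf\big\{\|u+v\|^2:u\in\mathrm{ran}\,P,\ \|u\|=1,\ v\in\ker P\big\}=1-c(P)^2 .$$
The right side is symmetric in the range and the kernel. So the quantity $\nu(P)=\max(1,\|P\|)$ satisfies $\nu(\mathrm{Id}-P)=\nu(P)$ for every bounded idempotent, including $0$ and $\mathrm{Id}$.

For $z\ne0$ put $\Gamma_z=\sum_jz^jE_j$, and let $\Gamma=\Gamma_{e^\theta}$. For a $\{0,1\}$-valued $f$, define the idempotent $P_fu=\Gamma(f\cdot\Gamma^{-1}u)$. Since $P_{fg}=P_fP_g$ and $P_{1-f}=\mathrm{Id}-P_f$,
$$\nu(P_{fg})\le\nu(P_f)\,\nu(P_g),\qquad\nu(P_{1-f})=\nu(P_f). \tag{3}$$

**Leaves.** Suppose $f$ depends on at most $w$ features, and let $T$ be multiplication by $2f-1$. This operator is self-adjoint and unitary, and it maps $V_j$ into $V_{j+1}$. Hence $E_iTE_j=0$ when $|i-j|>1$, so
$$z^{-1}\Gamma_zT\Gamma_z^{-1}=\sum_{|i-j|\le1}z^{i-j-1}E_iTE_j$$
is a polynomial in $1/z$. It has norm one when $|z|=1$, because $\Gamma_z$ is then unitary. The maximum principle gives $\|\Gamma T\Gamma^{-1}\|\le e^\theta$.

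Take unit vectors $u\in\mathrm{ran}\,P_f$ and $v\in\ker P_f$, with phases chosen so that $c=\langle u,v\rangle\ge0$. The operator $\Gamma T\Gamma^{-1}=2P_f-\mathrm{Id}$ maps $u-v$ to $u+v$. Thus $2+2c\le e^{2\theta}(2-2c)$, which says that $c\le\tanh\theta$. It follows that $\nu(P_f)\le\cosh\theta$.

**Formulas.** By (3) and induction, a formula $f$ with at most $s$ leaves has $\|P_f\|\le(\cosh\theta)^s$. Since $\Gamma^{-1}1=1$,
$$\sum_je^{2\theta j}\|E_jf\|^2=\|\Gamma f\|^2=\|P_f1\|^2\le(\cosh\theta)^{2s}. \qquad ∎$$

### B.2 Proof of Lemma 2

Put $e_h=\|R_h\|^2$ and $B_h=V+\gamma\sum_{j\le h}\rho_j$. Suppose that $e_M>\eta$, so that $e_h>\eta$ for all $h\le M$.

All residuals have mean zero. By greediness, $|\langle R_{h-1},u\rangle|\le t^{-1/2}\rho_h\|u\|$ whenever $u\in\mathrm{span}\{1,f\}$ for some $f\in\mathcal G$. Take the inner product of $R_{h-1}$ with the identity
$$R_{h-1}=(Y-G)+G-\gamma\sum_{j<h}\Pi_{f_j}R_{j-1}.$$
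This gives $e_{h-1}\le e_{h-1}/2+t^{-1/2}\rho_hB_{h-1}$, that is,
$$\rho_h\ge\frac{\sqrt t\,e_{h-1}}{2B_{h-1}}. \tag{4}$$

Let $x_h=\gamma\rho_h/B_{h-1}$. By (1) and (4), $e_h\le e_{h-1}\exp(-\sqrt t\,x_h/2)$, while $B_h\le B_{h-1}\exp(x_h)$. Hence $e_h^{2/\sqrt t}B_h$ is nonincreasing, and $B_h\le V\eta^{-2/\sqrt t}$.

Substituting into (4) gives $\rho_h^2\ge1/(C_0V^2)$. Then (1) yields $e_M\le1-\gamma M/(C_0V^2)\le0$, a contradiction. ∎

### B.3 Proof of Lemma 3

Given $(Y,Z)$, draw $(X_1,\dots,X_k)$ uniformly from $\{\chi_k=Y\}$. Any proper subset of these features is uniform and independent of $(Y,Z)$.

We encode each bit $Z_j$ in $w$ further features, using fresh randomness for each $j$. Fix $K>1$, and put $A_0=(2Z_j-1)U_0$ with $U_0$ uniform on $(0,1)$. For $1\le i<w$, let $U_i$ be uniform on $[-K^i,K^i)$, and let $A_i$ be the representative in that interval of $A_{i-1}-U_i$ modulo $2K^i$. The features are $U_1,\dots,U_{w-1},A_{w-1}$, each rescaled affinely to $[0,1]$.

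*Decoding.* Each modular reduction changes its argument with probability at most $1/(2K)$. If none does, then $U_1+\dots+U_{w-1}+A_{w-1}=A_0$, whose sign determines $Z_j$. So first-layer neurons recover all the bits except with probability at most $nw/(2K)$. This is at most $\xi$ for large $K$.

*Density.* Given $Z_j$ and $U_1,\dots,U_{w-1}$, the variable $A_{w-1}$ is the image of $A_0$ under an injective piecewise translation. Its conditional density is at most one. Hence $\boldsymbol X$ has a bounded density.

*Purity.* If $A_{w-1}$ is omitted from a group, the remaining features are independent of $Z_j$. The same holds if some $U_i$ is omitted. Indeed, $A_i$ is uniform and independent of $(A_0,U_1,\dots,U_{i-1})$, and the later features depend only on $A_i$ and fresh randomness.

Any $k-1$ features contain only a proper subset of $X_1,\dots,X_k$ and at most $\lfloor(k-1)/w\rfloor=d-1$ complete groups. Their conditional law given $(Y,Z)$ therefore depends only on $d-1$ of the bits, so they are independent of $Y$. ∎

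### B.4 Proof of Lemma 4

We first find distributions on two parallel hyperplanes whose low-order moments nearly agree. We then make the agreement exact by adding a little mass where all row products vanish. A related correction for almost independent bits appears in Alon et al. (2003).

For an integer $q\ge r$, put
$$m=16q,\quad M=2m,\quad Q=2^q,\quad B=\binom{M+r}{r},\quad\varepsilon=\frac{8B\sqrt m}{Q},\quad\kappa=4\varepsilon\,2^rB^2 .$$
The number $B$ bounds both the number of subsets of $\{1,\dots,M\}$ of size less than $r$ and the number of multi-indices of length $M$ and order less than $r$. Since $B\le(e(1+32q/r))^r$, we can choose $q\le C(r+\log(1/\eta))$ so that $\kappa\le\eta$. In particular $\varepsilon<1$.

**Step 1: two hyperplanes.** Draw $a_1,\dots,a_m$ independently and uniformly from $\{1,\dots,Q\}$. Let $b$ be uniform on $\{0,1\}^m$, and write $\phi_T(b)=(-1)^{\sum_{h\in T}b_h}$. For $|T|<r$ and integers $c$, define
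$$u_T(c)=\mathbb E_b\big[\phi_T(b)\,\boldsymbol 1\{a^\top b=c\}\big].$$
By Parseval's identity,
$$\sum_c|u_T(c+1)-u_T(c)|^2\le\int_{-1/2}^{1/2}4\sin^2(\pi\omega)\prod_{h\notin T}\cos^2(\pi a_h\omega)\,d\omega .$$

For $1/Q\le|\omega|\le1/2$, summing a geometric series gives $|\mathbb Ee^{2\pi ia_h\omega}|\le1/(2Q|\omega|)\le1/2$. Hence $\mathbb E\cos^2(\pi a_h\omega)\le3/4$ in that range. The expectation of the integral is therefore at most
$$\frac{8\pi^2}{3Q^3}+4(3/4)^{8q}\le\frac{31}{Q^3}.$$
The sum has at most $2mQ$ nonzero terms, so Cauchy–Schwarz gives $\mathbb E\sum_c|u_T(c+1)-u_T(c)|\le8\sqrt m/Q$.

Summing over $T$, we can fix $a$ with $\sum_c\sum_{|T|<r}|u_T(c+1)-u_T(c)|\le\varepsilon$. Since $\sum_cu_\emptyset(c)=1$, some $c$ with $u_\emptyset(c)>0$ satisfies
$$|u_T(c+1)-u_T(c)|\le\varepsilon\,u_\emptyset(c)\qquad\text{for all }|T|<r .$$
In particular $u_\emptyset(c+1)>0$. Let $P_c$ be the uniform distribution on $\{b:a^\top b=c\}$. The mean of $\phi_T$ under $P_c$ is $u_T(c)/u_\emptyset(c)$. As $|u_T|\le u_\emptyset$, the means under $P_c$ and $P_{c+1}$ differ by at most $2\varepsilon$.

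On $\{0,1\}^M$, define $\pi_1=P_{c+1}\otimes P_c$ and $\pi_{-1}=P_c\otimes P_{c+1}$, and extend the weights by $a_{m+h}=-a_h$. Then
$$\sum_{h\le M}a_hb_h=y\ \text{ under }\pi_y,\qquad|\pi_1(\phi_T)-\pi_{-1}(\phi_T)|\le4\varepsilon\ \text{ for }|T|<r. \tag{5}$$

**Step 2: extrapolation.** For $b\in\{0,1\}^M$, let $z(b)$ be the $M\times r$ matrix whose row $h$ has all entries equal to $b_h$. Let $\mathcal O$ be the set of binary matrices with no all-ones row. We claim that every polynomial $F$ of degree less than $r$ in the entries satisfies
$$|F(z(b))|\le2^rB\max_{\mathcal O}|F|. \tag{6}$$

Following Minsky and Papert (1969), let $P(j_1,\dots,j_M)$ be the average of $F$ over the matrices with row sums $j_1,\dots,j_M$. A monomial with $i_h$ distinct variables in row $h$ averages to $\prod_h\binom{j_h}{i_h}/\binom r{i_h}$. So $P$ is a polynomial of total degree less than $r$.

Let $\nabla_h$ be the backward difference in coordinate $h$. On polynomials, the unit forward shift in that coordinate equals $\sum_{i\ge0}\nabla_h^i$. Hence
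$$F(z(b))=P(rb)=\sum_i\big(\nabla_1^{i_1}\cdots\nabla_M^{i_M}P\big)\big((r-1)b\big),$$
where $i$ ranges over the multi-indices of order less than $r$ supported on $\{h:b_h=1\}$. There are at most $B$ terms. Each involves only values of $P$ with all row sums in $\{0,\dots,r-1\}$, and its coefficients have total absolute value at most $2^r$. This proves (6).

**Step 3: exact agreement.** The function $b\mapsto F(z(b))$ has degree less than $r$. It is thus a combination of at most $B$ characters $\phi_T$, with each coefficient bounded by the right side of (6). By (5),
$$|\pi_1(F\circ z)-\pi_{-1}(F\circ z)|\le\kappa\max_{\mathcal O}|F| .$$
By the Hahn–Banach theorem, there is a signed measure $\zeta=\zeta_+-\zeta_-$ on $\mathcal O$, of total variation at most $\kappa$, such that $\pi_1(F\circ z)-\pi_{-1}(F\circ z)=\zeta(F)$ for all such $F$. Taking $F=1$ shows that $\zeta_+$ and $\zeta_-$ have the same mass $\alpha\le\kappa/2$.

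Write $\bar\pi_y$ for the law of $z(b)$ under $\pi_y$. Let $Y$ be a fair sign, and give $Z$ the conditional law
$$\frac{\bar\pi_1+\zeta_-}{1+\alpha}\ \text{ if }Y=1,\qquad\frac{\bar\pi_{-1}+\zeta_+}{1+\alpha}\ \text{ if }Y=-1 .$$
These two laws agree on all polynomials of degree less than $r$, so any $r-1$ entries of $Z$ are independent of $Y$.

Finally, the sum $\sum_ha_h\prod_jZ_{hj}$ equals $Y$ on the component $\bar\pi_Y$, by (5), and equals $0$ on $\mathcal O$. Its squared error is therefore $\alpha/(1+\alpha)\le\eta/2$. ∎
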